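\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dtv}{\mathrm{d_{TV}}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Var}{\mathop{\mathbf{Var}}}
\newcommand{\eps}{\epsilon}
\newcommand{\SymInf}{\mathrm{SymInf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Jc}{\overline{J}}

\title{Monotone Concept Classes are Constant-Query Testable\\ Exactly When They are Close to Juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which properties of Boolean functions that are closed under relabeling of the variables can be tested with a constant number of queries? We answer this question for all \emph{monotone concept classes}, that is, classes of monotone functions closed under relabeling and under adding irrelevant variables. Such a class is testable, with adaptive queries and two-sided error, if and only if its members are uniformly approximable by juntas. For classes of monotone functions that are only closed under relabeling, we show that \emph{tolerant} testability is equivalent to uniform approximability by partially symmetric functions.

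Both characterizations come from a lower bound that applies to one function at a time. Its proof also gives a case of the conjecture of Blais, Weinstein, and Yoshida on ordinary (non-tolerant) isomorphism testing. If a monotone function depends on at most half of its $n$ variables and is far from $(n-k)$-symmetric, then testing isomorphism to it takes $\Omega(\sqrt{\log k})$ queries. The conjectured bound was $\Omega(\log\log k)$.

The main tools are a comparison principle for the answers of a monotone function to arbitrarily correlated queries, and a weight-preserving map that compresses the hypercube to a few coordinates while preserving the local structure that a tester sees.
\end{abstract}

\section{Introduction}

A property tester inspects a function at a few points and decides whether it belongs to a given class or is far from every member. Throughout, $\calP=\bigcup_n\calP_n$ is a class of Boolean functions, where $\calP_n$ consists of functions on $\{0,1\}^n$, and $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for a uniform $x$.

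\begin{definition}
An \emph{$\eps$-tester} for $\calP_n$ is a randomized, possibly adaptive, query algorithm that accepts each member of $\calP_n$ and rejects each function $\eps$-far from $\calP_n$, in both cases with probability at least $2/3$. The class $\calP$ is \emph{testable} if for every $\eps>0$ there is a $q$ such that every $\calP_n$ has a $q$-query $\eps$-tester.
\end{definition}

The testable properties have been characterized for dense graphs~\cite{AFNS} and for affine-invariant classes of functions~\cite{Yos}. The classes of learning theory and circuit complexity usually have less symmetry: they are invariant only under relabeling of the variables. Blais, Weinstein, and Yoshida~\cite{BWY} asked for a characterization in this setting. We give one for classes whose members are monotone.

\paragraph{Previous work.}
A \emph{$k$-junta} is a function of at most $k$ variables. Juntas are testable~\cite{FKRSS}, and so are monotone DNFs with a bounded number of terms~\cite{PRS}. Testing by implicit learning~\cite{DLM} extends these results to classes whose members are close to juntas. This condition is not necessary in general, as parities and halfspaces~\cite{MORS} show.

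The class of all monotone functions is not testable~\cite{FLN}. Polynomial lower bounds for it have been proved with random halfspaces~\cite{CST} and with noise-sensitive random DNFs~\cite{BB}, and the bound $n^{1/2-o(1)}$ is now known for adaptive testers~\cite{CCCPS}. Each of these proofs designs its own monotone functions, so it does not apply to a subclass that omits them.

The smallest invariant classes consist of the relabelings, or \emph{isomorphic copies}, of one function $f$. Almost every such class is hard to test~\cite{ABCGM}. Blais and O'Donnell~\cite{BO} proved lower bounds for majorities of a subset of the variables and for juntas that are far from all slightly smaller juntas. On the positive side, call $f$ \emph{$J$-symmetric} if it is invariant under the permutations of the variables in $J$, and \emph{$(n-k)$-symmetric} if this holds for some $J$ with $|J|\ge n-k$. For constant $k$, isomorphism to these \emph{partially symmetric} functions is testable~\cite{BWY,CFGM}. Conjecture~1 of~\cite{BWY} asserts that $\Omega(\log\log k)$ queries are needed whenever $f$ is far from $(n-k)$-symmetric. A different kind of symmetry characterizes testing from a constant number of random samples~\cite{BY}.

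\paragraph{Our results.}
A \emph{concept class} is a class closed under relabeling variables and under adding irrelevant ones. Our first result says that for monotone concept classes, approximation by juntas is the only source of testability.

\begin{theorem}\label{thm:concept}
A concept class $\calP$ of monotone functions is testable if and only if for every $\eps>0$ there is a $k$ such that every member of $\calP$ is $\eps$-close to a $k$-junta.
\end{theorem}

For example, no monotone concept class that contains arbitrarily large majorities, recursive majorities, or balanced tribes functions is testable, whatever else it contains.

Without closure under irrelevant variables, a class may single out the Hamming weight $|x|$, and partial symmetry takes the place of juntas. Following~\cite{PRR}, call $\calP$ \emph{tolerantly testable} if the $\eps$-testers can also be made to accept all functions $\alpha$-close to $\calP_n$, for some $\alpha=\alpha(\eps)>0$. Call it \emph{estimable} if for every $\eps$ the distance to $\calP_n$ can be estimated within $\pm\eps$ with a number of queries independent of $n$. For a monotone $f$, let $a_w$ be the fraction of the points of weight $w$ on which $f=1$. We say that $f$ is \emph{$\Lambda$-gradual} if
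\[
a_{w+1}-a_w\le \Lambda/\sqrt{\min(w+1,n-w)}\qquad\text{for all }0\le w<n .
\]
Every monotone function of at most $n/2$ of the variables is $O(1)$-gradual (Lemma~\ref{lem:pad}).

\begin{theorem}\label{thm:general}
For a class $\calP$ of monotone functions closed under relabeling, the following are equivalent.
\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item $\calP$ is tolerantly testable.
\item $\calP$ is estimable.
\item For every $\eps>0$ there is a $k$ such that, for all $n$, every $f\in\calP_n$ is $\eps$-close to $(n-k)$-symmetric.
\end{enumerate}
If all members of $\calP$ are $\Lambda$-gradual for one constant $\Lambda$, these are also equivalent to $\calP$ being testable.
\end{theorem}

In particular, every testable monotone concept class is estimable, as is the case for graph properties~\cite{FN}. The hard direction of both theorems follows from a statement about a single function. It shows that already certifying the monotonicity of its copies forces partial symmetry.

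\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $f:\{0,1\}^n\to\{0,1\}$ be monotone, and let a $q$-query algorithm reject every function $c\eps$-far from monotone with probability at least $2/3$. Suppose that
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item $f$ is $\Lambda$-gradual and each isomorphic copy of $f$ is accepted with probability at least $2/3$, or
\item each function $\alpha$-close to an isomorphic copy of $f$ is accepted with probability at least $2/3$.
\end{enumerate}
Then $f$ is $\eps$-close to $(n-k)$-symmetric, where $k$ depends only on $q$, $\eps$, and $\Lambda$ or $\alpha>0$.
\end{theorem}

The value of $k$ comes from an iteration and is very large. For isomorphism testing we avoid the iteration. This proves the conjecture of~\cite{BWY} for gradual monotone functions, with a bound exponentially larger than the conjectured one.

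\begin{theorem}\label{thm:iso}
There is an absolute constant $c>0$ such that if $f$ is monotone, $\Lambda$-gradual, and $\eps$-far from $(n-k)$-symmetric, then every $c\eps$-tester for isomorphism to $f$ makes $\Omega_{\eps,\Lambda}(\sqrt{\log k})$ queries.
\end{theorem}

To prove the lower bounds, write the queries as the rows of a matrix. The answers of a randomly relabeled $f$ depend only on the histogram of the columns. Section~\ref{sec:compare} shows that for monotone $f$ this dependence is continuous, provided the error on each set of rows is small \emph{relative to the diameter of that set}. Unlike the usual invariance principles~\cite{MOO,BKLM}, this needs no assumption on the degree of $f$ or on the support of the histogram.

We then run the tester on functions $y\mapsto f(\pi Ty)$, where $\pi$ is a random relabeling and $T$ is a map that nearly preserves histograms in this relative sense. The tester must accept these functions, so they are close to monotone. A first choice of $T$ shows that small random sets of variables have small symmetric influence (Section~\ref{sec:stable}). A second choice compresses $f$ to a function of a few variables and the Hamming weight, which proves Theorem~\ref{thm:iso} (Section~\ref{sec:compress}). Finally, the distribution of the compressed function is nearly invariant under negating most of its variables. Being close to monotone, it can hardly depend on those variables, and this yields Theorem~\ref{thm:main} (Section~\ref{sec:char}).

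\section{Pivotal variables and correlated queries}\label{sec:compare}

Let $\calS_J$ be the group of permutations of $[n]$ that fix every element outside $J$, and let $\pi x$ be the vector with $(\pi x)_{\pi(i)}=x_i$. Unless stated otherwise $\pi$ is a uniform permutation of $[n]$, and $f_\pi(x)=f(\pi x)$. A \emph{layer} is the set of points of a given weight. We refer to~\cite{OD} for Fourier analysis. Constants in $O(\cdot)$ are absolute unless subscripts indicate otherwise.

Let $f$ be monotone, and extend $a_w$ by constants to $w<0$ and $w>n$. If $|x|=w$ and $x'$ differs from $x$ in at most $h$ places, then both points lie between $x\wedge x'$ and $x\vee x'$. Hence
\begin{equation}\label{eq:sandwich}
\Pr_\pi[f(\pi x)\ne f(\pi x')]\le a_{w+h}-a_{w-h}.
\end{equation}
We call the layer $w$ \emph{$L$-calm} if $n/L\le w\le n-n/L$ and $a_{w+h}-a_{w-h}\le Lh/\sqrt n$ for all $h\ge1$.

For a distribution $\mu$ of columns $c\in\{0,1\}^q$, define the pseudometric
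\[
d_\mu(j,j')=\min\big(\Pr[c_j\ne c_{j'}],\ \Pr[c_j=c_{j'}]\big).
\]
For $P\subseteq[q]$, let $\diam_\mu(P)$ be the diameter of $P$ and let $\mu^P$ be the marginal of $\mu$ on $P$.

\begin{definition}
A distribution $\nu$ is \emph{$\theta$-faithful} to $\mu$ if $\dtv(\mu^P,\nu^P)\le\theta\cdot\diam_\mu(P)$ for every nonempty $P\subseteq[q]$. We use the same terms for tuples $Y=(y^1,\dots,y^q)$ of points of $\{0,1\}^n$, through the empirical distribution of the columns $(y^1_i,\dots,y^q_i)$.
\end{definition}

Taking $|P|=1$ shows that $\mu$ and $\nu$ must have the same coordinate means.

A variable is \emph{pivotal} for a function at a point if flipping it changes the value. A monotone function may have many pivotal variables at each point, but distant points share few of them. The covariance formula behind this fact is standard.

\begin{lemma}\label{lem:overlap}
Let $u,v:\{0,1\}^m\to\{0,1\}$ be monotone. Let the pairs $(x_i,y_i)$ be i.i.d., with both means in $[\eta,1-\eta]$ and $d=\min(\Pr[x_i\ne y_i],\Pr[x_i=y_i])>0$. The expected number of variables pivotal both for $u$ at $x$ and for $v$ at $y$ is at most $1/(\eta d)$.
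\end{lemma}

\begin{proof}
Let $\sigma,\sigma'$ be the standard deviations of $x_i,y_i$, let $\gamma$ be their covariance, and put $\rho=\gamma/\sigma\sigma'$. By monotonicity, $u(x^{i\to1})-u(x^{i\to0})$ is the indicator that $i$ is pivotal, and likewise for $v$. Expanding in the two biased Fourier bases, the expectation equals
\[
\frac1{\sigma\sigma'}\sum_{S\ne\emptyset}|S|\rho^{|S|-1}\hat u(S)\hat v(S)\le\frac1{4\sigma\sigma'(1-|\rho|)}=\frac1{4(\sigma\sigma'-|\gamma|)} .
\]
If $|\rho|\le\frac12$, then $\sigma\sigma'-|\gamma|\ge\eta/4$. Otherwise, write $p_{00},\dots,p_{11}$ for the law of $(x_i,y_i)$. Then $\gamma=p_{00}p_{11}-p_{01}p_{10}$ and
\[
(\sigma\sigma')^2-\gamma^2=p_{00}p_{11}(p_{01}+p_{10})+p_{01}p_{10}(p_{00}+p_{11})\ge d|\gamma| .
\]
Dividing by $\sigma\sigma'+|\gamma|\le3|\gamma|$ gives $\sigma\sigma'-|\gamma|\ge d/3$.
\end{proof}

The next lemma controls a joint law by pairwise quantities, in the spirit of Newman's inequality for associated random variables~\cite{New}.

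\begin{lemma}\label{lem:product}
Let $f_1,\dots,f_q:\{0,1\}^m\to\{0,1\}$ be monotone. Let $\mu$ have all coordinate means in $[\eta,1-\eta]$, and let $\nu$ be $\theta$-faithful to $\mu$, with $\theta\le\frac12$. The laws of $(f_j(x^j))_{j\le q}$ under i.i.d.\ columns from $\mu$ and from $\nu$ are within $q^2\theta/\eta$ in total variation.
\end{lemma}

\begin{proof}
Fix an event defined by the answers, and draw the columns from $\mu_t=(1-t)\mu+t\nu$. Let $P_i$ be the set of $j$ such that $i$ is pivotal for $f_j$ at $x^j$. It is determined by the columns other than $i$, and given those, the event depends on column $i$ only through its entries in $P_i$. So the derivative in $t$ of the probability of the event has absolute value at most
\[
\sum_i\E\big[\dtv(\mu^{P_i},\nu^{P_i})\big]\le\theta\sum_{j<j'}d_\mu(j,j')\sum_i\Pr[j,j'\in P_i].
\]
Faithfulness gives $d_{\mu_t}\ge d_\mu/2$. By Lemma~\ref{lem:overlap}, each pair $j<j'$ contributes at most $2\theta/\eta$.
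\end{proof}

A tester chooses its histogram exactly, so its columns are not independent. On calm layers we can afford to make a small fraction of them independent, and this suffices.

\begin{lemma}[Comparison]\label{lem:compare}
Let $f$ be monotone, let $Y=(y^1,\dots,y^q)$ consist of points in $L$-calm layers, and let $X=(x^1,\dots,x^q)$ be $\theta$-faithful to $Y$. If $n\ge2^q/\theta$, then the laws of $(f(\pi y^j))_j$ and $(f(\pi x^j))_j$ are within $O(4^qL\theta^{1/4})$ in total variation.
\end{lemma}

\begin{proof}
We may assume $\beta:=\sqrt\theta\le1/6$. Let $\mu,\nu$ be the column distributions of $Y,X$. For each $c$, set aside $\lfloor(1-\beta)n\min(\mu(c),\nu(c))\rfloor$ columns equal to $c$ in each matrix. Both matrices have $m$ columns left, where $\beta n\le m\le3\beta n$. Let $\mu',\nu'$ be the distributions of these columns. Then
\[
\mu'\ge(\beta n/m)\mu\ge\mu/3\qquad\text{and}\qquad\mu'-\nu'=(n/m)(\mu-\nu).
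\]
Thus $\nu'$ is $3\beta$-faithful to $\mu'$, and the means of $\mu'$ lie in $[1/(3L),1-1/(3L)]$.

Replace the $m$ remaining columns by independent samples from $\mu'$ and $\nu'$, respectively. Up to the order of the columns, this changes a number $h$ of columns in each matrix, with $\E h\le\sqrt{2^qm}$. By~\eqref{eq:sandwich} and calmness, it changes each law by at most $qL\sqrt{3\cdot2^q\beta}$. Now place the common columns in the same positions and condition on $\pi$. The answers are the same monotone functions of the sampled rows in both cases. By Lemma~\ref{lem:product}, their laws differ by at most $9q^2L\beta$.
\end{proof}

\section{Testers and symmetric influence}\label{sec:stable}

In this section and the next, $f$ is monotone, $\calP$ is a set of monotone functions on $\{0,1\}^n$, and $\eps$ is smaller than a suitable absolute constant. We assume that $n$ is large in terms of the other parameters. We first remove the queries to which Lemma~\ref{lem:compare} does not apply.

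\begin{definition}
A \emph{$(q,L,\eps)$-certifier} for $(f,\calP)$ is an algorithm that makes at most $q$ queries, all in $L$-calm layers of $f$. It must accept $f_\pi$ with probability at least $1-2\eps$ over $\pi$ and its coins, and accept each function $2\eps$-far from $\calP$ with probability at most $\eps$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose a $q_0$-query algorithm rejects every function $\eps$-far from $\calP$ with probability at least $2/3$, and $f$ is $\eps$-far from constant. Under either hypothesis of Theorem~\ref{thm:main} there is a $(q,L,\eps)$-certifier with $q=O(q_0\log(1/\eps))$. Here $L=O(\Lambda^2+2^q/\eps^2)$ under (i), and $L=O(1/\alpha+1/\eps)$ under (ii).
\end{lemma}

\begin{proof}
Reduce the error to $\eps$ by repetition. Given $g$, run the algorithm on the function $g^*$ that equals $g$ on the $L$-calm layers and $\mathbf 1[|x|>n/2]$ elsewhere. Soundness holds as long as the other layers have total measure at most $\eps$.

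Consider (ii). The increments of $a_w$ sum to at most $1$. By the Hardy--Littlewood maximal inequality, $O(\sqrt n/L)$ layers violate the second condition of calmness. Each has measure at most $1/\sqrt n$. So the layers that are not calm have measure at most $\min(\alpha,\eps)$, and completeness holds too.

Consider (i). Every $w\in[n/L,n-n/L]$ is calm if $L\ge8\Lambda^2$. Indeed, for $h\le n/(2L)$ we have $a_{w+h}-a_{w-h}\le2h\Lambda\sqrt{2L/n}$, and for larger $h$ we have $Lh/\sqrt n\ge1$. If $w<n/L$, the union of $t=\lfloor L/4\rfloor$ independent points of weight $w$ has weight at most $n/4$. Therefore
\[
(1-a_w)^t\ge1-a_{\lfloor n/4\rfloor}\ge\eps/2,
\]
which gives $a_w\le\eps2^{-q}$ for our $L$. Symmetrically, $1-a_w\le\eps2^{-q}$ for $w>n-n/L$. A decision tree of depth $q$ has fewer than $2^q$ query nodes, so its runs on $f_\pi$ and $(f_\pi)^*$ differ with probability at most $\eps$.
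\end{proof}

Fix a $(q,L,\eps)$-certifier for $(f,\calP)$. For a large absolute constant $C$, set
\[
\theta=\Big(\frac{\eps}{C8^qL}\Big)^4,\qquad\delta=\frac{\theta^2}{q^2},\qquad K_0=\frac{C8^qL}{\eps\theta^2}\ge\frac1{\eps\delta}.
\]
Let $T:\{0,1\}^n\to\{0,1\}^n$ be a random weight-preserving map, independent of $\pi$. We say that $T$ \emph{preserves} a tuple $Y$ if $(Ty^1,\dots,Ty^q)$ is $\theta$-faithful to $Y$ with probability at least $1-\theta$.

\begin{lemma}\label{lem:transfer}
Suppose that with probability at least $1-\eps$, the tuple queried by the certifier on $f_\pi$ is one that $T$ preserves. Then $g(y)=f(\pi Ty)$ satisfies $\E\dist(g,\calP)=O(\eps)$.
\end{lemma}

\begin{proof}
Fix the coins. Each leaf of the resulting decision tree specifies a tuple and its answers. If the tuple is preserved, Lemma~\ref{lem:compare} shows that the probabilities of reaching the leaf on $g$ and on $f_\pi$ differ by at most $\theta+O(4^qL\theta^{1/4})\le\eps2^{-q}$. Sum over the accepting leaves with preserved tuples and average over the coins. We find that $g$ is accepted with probability at least $1-4\eps$. So $g$ is $2\eps$-far from $\calP$ with probability $O(\eps)$.
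\end{proof}

The \emph{symmetric influence} of $J$ is $\SymInf_f(J)=\Pr_{x,\,\sigma\in\calS_J}[f(x)\ne f(\sigma x)]$. We use two facts from~\cite[Section~3]{BWY}: it is nondecreasing in $J$, and it lies between the distance from $f$ to the $J$-symmetric functions and twice that distance.

\begin{lemma}\label{lem:syminf}
For a uniform set $R$ of size $\lfloor\delta n\rfloor$, we have $\E_R\SymInf_f(R)=O(\eps)$.
\end{lemma}

\begin{proof}
Choose $\sigma\in\calS_R$ and $i_1,i_2\in[n]$ uniformly and independently. Let $Ty=y$ if $y_{i_1}=y_{i_2}$, and $Ty=\sigma y$ otherwise. Two rows at distance $d$ fall into different cases with probability at most $2d$. So with probability at least $1-\theta$, this happens only for pairs with $d\ge\theta/q^2$. Then any set $P$ of rows that meets both cases has its column distribution changed by at most $\delta\le\theta\cdot\diam(P)$. For all other $P$ the distribution is unchanged. Hence $T$ preserves every tuple, and $g(y)=f(\pi Ty)$ has expected distance $O(\eps)$ from monotone.

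Consider the edge in direction $i_1$ through a uniform $y$. A monotone function has total influence at most $\sqrt n$. So, except with probability $O(n^{-1/2})$, we have $i_1\ne i_2$ and $i_1$ is pivotal at $y$ for neither $f_\pi$ nor $f_{\pi\sigma}$. In that case $g$ decreases along the edge exactly when $f(\pi\sigma y)=y_{i_2}\ne f(\pi y)$. If $i_2\notin R$, the measure-preserving map $(y,\sigma)\mapsto(\sigma y,\sigma^{-1})$ fixes $y_{i_2}$ and exchanges these two values of $f$. So $g$ decreases along the edge with probability at least $\frac12\E_R\SymInf_f(R)-O(\delta+n^{-1/2})$. The edges in one direction are disjoint, so this probability is $O(\eps)$.
\end{proof}

We will apply this bound to pairs of points that do not arise from a shuffle. A \emph{$J$-layer} is a set $\lambda=\{x:x_J=u,\ |x|=w\}$. Let $D_\lambda(\ell)$ be the probability that $f(x)\ne f(x')$ for a uniform pair in $\lambda$ at Hamming distance $2\ell$. The group $\calS_{\Jc}$ acts transitively on these pairs.

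\begin{lemma}\label{lem:triangle}
Suppose the points of $\lambda$ have $A$ ones and $B$ zeros outside $J$, and $\ell\le\min(A,B)$. If $\lceil\ell/2\rceil\le\ell'\le\min(A,B)-\lceil\ell/2\rceil$, then $D_\lambda(\ell)\le2D_\lambda(\ell')$.
\end{lemma}

\begin{proof}
View a pair at distance $2\ell$ as sets $X,X'\subseteq\Jc$. Take $\lfloor\ell/2\rfloor$ elements from each of $X\setminus X'$ and $X'\setminus X$, all but $\ell'-\lceil\ell/2\rceil$ elements of $X\cap X'$, and $\ell'-\lfloor\ell/2\rfloor$ elements outside $X\cup X'$. This gives a point of $\lambda$ at distance $2\ell'$ from both. Apply a uniform element of $\calS_{\Jc}$ to the three points and use a union bound.
\end{proof}

\begin{corollary}\label{cor:near}
Let $n$ be large also in terms of $|J|$. Let $(x,x')$ have an $\calS_{\Jc}$-invariant law, with $x$ uniform. Suppose that with probability $1-O(\eps)$ the two points lie in the same $J$-layer and differ in at most $\delta n/4$ places. Then $\Pr[f(x)\ne f(x')]=O(\eps)$.
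\end{corollary}

\begin{proof}
Shuffle a uniform point on $R\setminus J$. Let $\lambda$ be its $J$-layer and $2\ell'$ the distance moved. Then $\E D_\lambda(\ell')=\E_R\SymInf_f(R\setminus J)=O(\eps)$. By Chebyshev's inequality, with probability $1-O(\eps)$ we have $\delta n/8\le\ell'\le\delta n$ and $A,B\ge n/3$. Lemma~\ref{lem:triangle} gives $\E_\lambda\max_{\ell\le\delta n/8}D_\lambda(\ell)=O(\eps)$, which implies the claim.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $N_\rho$ be the noise operator and let $\rho=1-\delta/10$. Then $\E|N_\rho f-f|=O(\eps)$.
\end{corollary}

\begin{proof}
The left side is $\Pr[f(x)\ne f(x')]$, where $x'$ is obtained by flipping each bit of $x$ with probability $\delta/20$. Obtain $x''$ of weight $|x|$ from $x'$ by flipping random bits, all in the same direction. Corollary~\ref{cor:near} applies to $(x,x'')$ with $J=\emptyset$. Moreover,
\[
\Pr[f(x')\ne f(x'')]=\sum_w(a_{w+1}-a_w)\Pr\big[w+\tfrac12\text{ lies between }|x|\text{ and }|x'|\big].
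\]
Each probability on the right is $O(\eps)$. Indeed, $|x|$ is within $\eps\sqrt n$ of $w+\frac12$ with probability $O(\eps)$, and $\E(|x|-|x'|)^2\le\delta n\le\eps^3n$.
\end{proof}

\section{Compression and isomorphism testing}\label{sec:compress}

Our second map makes many copies of a short sample of its input. Identifying variables is a known route to isomorphism lower bounds~\cite{BO,CFGM}, and random substitutions reduce the dimension of low-degree polynomials~\cite{GKR}. Plain copying is easy to detect here, because it changes the Hamming weight and maps nearby queries to the same point. We repair both defects by giving each copy a workspace that stores a weight in unary. The use of a workspace to keep weights fixed comes from the tester of~\cite{BWY}.

Let $K\ge K_0$ be an even integer, let $r=K^{5i}$ for some $i\ge1$, and put $b=r/K$ and $s=r-b$. A \emph{seed} $z\in\{0,1\}^s$ orders the positions in $[r]$ as follows. First come the positions $v\le s$ with $z_v=1$, then the $b$ \emph{workspace} positions $v>s$, and then the positions with $z_v=0$. Each group is listed in increasing order if $z_1=1$ and in decreasing order if $z_1=0$. Let $\Gamma(z,w)\in\{0,1\}^r$ have its ones in the first $w$ positions of this order. Three properties are immediate.
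\begin{itemize}
\setlength{\itemsep}{0pt}
\item For fixed $z$, the points $\Gamma(z,0),\dots,\Gamma(z,r)$ form a chain.
\item Complementing $z$ reverses the order, so $\Gamma(\bar z,r-w)$ is the complement of $\Gamma(z,w)$.
\item The first $s$ bits of $\Gamma(z,w)$ differ from $z$ in as many places as the distance from $w-|z|$ to $[0,b]$.
\end{itemize}
Order $[n]$ at random and cut it into blocks $B_1,\dots,B_{\lfloor n/r\rfloor}$ of size $r$ and a remainder $B_0$. Let $z(y)$ consist of the first $s$ bits of $y_{B_1}$. The \emph{compression map} is
\[
Ty=\big(\Gamma(z(y),|y_{B_1}|),\ \dots,\ \Gamma(z(y),|y_{B_{\lfloor n/r\rfloor}}|),\ y_{B_0}\big).
\]
It preserves weights and commutes with complementation.

\begin{lemma}\label{lem:faithful}
Let the points of $Y$ have weights in $[n/L,n-n/L]$, and suppose that no two of them satisfy $K^{-2}<r\cdot d(j,j')<K^2$. If $n\ge Kr$, the compression map preserves $Y$.
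\end{lemma}

Nearby rows have the same seed, and the block weights record each column in which they differ. For distant rows, the seed is an accurate sample of the columns. The details are in Appendix~\ref{app:faithful}.

The point $Ty$ is close to one that depends only on $z(y)$ and $|y|$. Let $M=\lfloor(1-1/K)n/r\rfloor$, and call $w$ \emph{central} if $|w-n/2|\le n/(2K)$. For central $w$, let $x(z,w)\in\{0,1\}^n$ consist of $M$ \emph{balanced blocks} equal to $\Gamma(z,r/2)$, then $w-Mr/2$ ones, and then zeros. For other $w$, let $x(z,w)=1^w0^{n-w}$. In both cases $|x(z,w)|=w$.

\begin{lemma}\label{lem:compress}
For every even $K\ge K_0$ there is an $r=K^{5i}$, with $1\le i\le\lceil q/\eps\rceil$, such that the function
\[
g^\circ(y)=f\big(\pi x(z(y),|y|)\big)
\]
satisfies $\E\dist(g^\circ,\calP)=O(\eps)$.
\end{lemma}

\begin{proof}
Take a minimum spanning tree of a query tuple under $d$. Every pairwise distance lies in $[\ell,q\ell]$, where $\ell$ is the length of one of the tree's edges. The intervals $(K^{-5i-2},K^{-5i+2})$ are separated by factors $K>q$, so a tuple violates the hypothesis of Lemma~\ref{lem:faithful} for at most $q$ values of $i$. By averaging, for some $i\le\lceil q/\eps\rceil$ the tuple queried on $f_\pi$ violates it with probability at most $\eps$. Lemma~\ref{lem:transfer} then applies to $g(y)=f(\pi Ty)$.

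For uniform $y$, each block weight differs from $r/2$ by at most $\sqrt r$ in expectation. So the expected Hamming distance between $Ty$ and $x(z(y),|y|)$ is $O(n/K)=O(\eps\delta n)$. Markov's inequality and Corollary~\ref{cor:near}, with $J=\emptyset$, give $\E\dist(g,g^\circ)=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $\calP$ be the set of isomorphic copies of $f$. Apply Lemma~\ref{lem:reduce} with $c\eps$ in place of $\eps$, and then Lemma~\ref{lem:compress} with the smallest even $K\ge K_0$. For fixed $\eps$ and $\Lambda$ we have $K=2^{O(q)}$, so the largest candidate for $r$ is $r_{\max}=2^{O(q^2)}$. All the assumptions on $n$ used for these lemmas hold when $n\ge r_{\max}^2$.

Suppose $k\ge r_{\max}^2$. Then $n>k$ is large enough. Each $g^\circ$ is $(n-r)$-symmetric, and one of them is $O(c\eps)$-close to a copy of $f$. For small $c$ this is a contradiction. Hence $k\le2^{O(q^2)}$.
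\end{proof}

\section{Testable classes of monotone functions}\label{sec:char}

We now take $\calP$ to be the set of all monotone functions. Lemma~\ref{lem:compress} says that the compressed function is close to monotone, and we must deduce that $f$ is close to partially symmetric. We first isolate the variables that will be asymmetric. Write $\partial_iF(x)=\frac12(F(x^{i\to1})-F(x^{i\to0}))$, and keep $\rho$ from Corollary~\ref{cor:noise}.

\begin{lemma}\label{lem:regular}
For every function $\tau:\{0,1,\dots\}\to(0,1]$ there are a set $J$, of size bounded in terms of $\tau,\rho,\eps$, and a function $F:\{0,1\}^n\to[0,1]$ such that
\[
\E|F-f|=O(\eps),\qquad|\hat F(S)|\le\rho^{|S|}|\hat f(S)|\ \text{ for all }S,\qquad\sum_{i\notin J}\E|\partial_iF|^3\le\tau(|J|).
\]
\end{lemma}

\begin{proof}
Let $\iota_i=\sum_{S\ni i}\rho^{|S|}\hat f(S)^2$, so that $\sum_i\iota_i\le I:=1/(1-\rho)$. Hypercontractivity with $p=1+1/\rho\in(2,3]$ gives $\E|\partial_iN_\rho f|^3\le\E|\partial_iN_\rho f|^p\le\iota_i^{p/2}$. Choose $1=t_0>t_1>\cdots>0$ such that $It_{m+1}^{p/2-1}\le\tau(j)$ for all $j\le I/t_m$. For some $m\le I/\eps^2$, the numbers $\iota_i$ in $(t_{m+1},t_m]$ sum to at most $\eps^2$. Let $F$ be $N_\rho f$ averaged over the corresponding variables, and let $J=\{i:\iota_i>t_m\}$. Then $\|F-N_\rho f\|_2\le\eps$. Averaging removes the derivatives in the averaged variables and does not increase the norms of the others, so all three claims follow.
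\end{proof}

Let $w$ be the weight of a uniform point, independent of $\pi$. Call a balanced block \emph{free} if $\pi$ maps none of its positions into $J$. Let $x'(z,w)$ be $x(z,w)$ with all free blocks complemented. Define two random functions on $\{0,1\}^s$ by
\[
G(z)=F(\pi x(z,w)),\qquad G'(z)=F(\pi x'(z,w)).
\]
Given $z$, $w$, and the restriction of $\pi^{-1}$ to $J$, the points $\pi x(z,w)$ and $\pi x'(z,w)$ are uniform in the same $J$-layer. In particular, for fixed $z$ both are uniform in $\{0,1\}^n$. Let $\Psi(G)$ be the minimum of $\E_z|G(z)-h(z)|$ over monotone $h:\{0,1\}^s\to[0,1]$.

\begin{lemma}[Reflection]\label{lem:reflect}
There is a $\tau_0=\tau_0(r,\rho,\eps)>0$ such that if $J$ and $F$ are as in Lemma~\ref{lem:regular}, $\tau(|J|)\le\tau_0$, and $n$ is large, then $|\E\Psi(G)-\E\Psi(G')|\le3\eps$.
\end{lemma}

The proof, in Appendix~\ref{app:reflect}, is a Lindeberg replacement argument as in~\cite{MOO}. Complementing a balanced block preserves its first and second moments.

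\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that a $(q,L,\eps)$-certifier forces $f$ to be $O(\eps)$-close to $(n-k)$-symmetric, with $k=k(q,L,\eps)$. Since constants are symmetric, the theorem then follows from Lemma~\ref{lem:reduce} by rescaling $\eps$.

Let $K(j)$ be the smallest even integer that is at least $(j+1)K_0$. Let $\tau(j)$ be the minimum of $1$ and the numbers $\tau_0(K(j)^{5i},\rho,\eps)$ for $1\le i\le\lceil q/\eps\rceil$. Take $J$ and $F$ from Lemma~\ref{lem:regular}, put $K=K(|J|)$, and take $r$ from Lemma~\ref{lem:compress}. The numbers $|J|,K,r$ are bounded in terms of $q,L,\eps$. By increasing $k$, we may assume that $n$ is large in terms of all of them.

\emph{Step 1: $G$ and $G'$ are close to monotone.}
Write a uniform input as $y=(z,y')$ with $z=z(y)$. Let $w=|u|+|y'|$ for an independent uniform $u\in\{0,1\}^s$, so that $w$ is binomial and independent of $z$. When $w$ and $|y|$ are central, $x(z,w)$ and $x(z,|y|)$ differ in at most $r$ places. Since $\E[a_{w+r}-a_{w-r}]\le2r/\sqrt n$, inequality~\eqref{eq:sandwich} gives $g^\circ(z,y')=f(\pi x(z,w))$ with probability at least $1-\eps$. A monotone approximation of $g^\circ$ stays monotone when $y'$ is fixed. Thus $\E\Psi(G)=O(\eps)$, and by Lemma~\ref{lem:reflect} also $\E\Psi(G')=O(\eps)$.

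\emph{Step 2: $G'$ is close to $G$ with most variables negated.}
With probability $1-O((|J|+1)/K)=1-O(\eps)$, the weight $w$ is central and every element of $\pi^{-1}J$ is among the first $s$ positions of a balanced block. In that case let $V\subseteq[s]$ be the set of these positions within their blocks; otherwise let $V=\emptyset$. Let $z^*$ be $z$ complemented outside $V$.

Call $z$ \emph{typical} if $\big||z|-s/2\big|\le b/2$, in which case $\Gamma(z,r/2)$ begins with $z$. A uniform seed is typical except with probability $K^2/r\le\eps$. Suppose that the event above holds and that $z$ and $z^*$ are typical. Then $x'(z,w)$ and $x(z^*,w)$ have the same weight and agree on $\pi^{-1}J$. The free blocks of the former equal $\Gamma(\bar z,r/2)$, and $\bar z$ differs from $z^*$ only on $V$. So the two points differ in at most
\[
M(|J|+b)+|J|r\le\delta n/4
\]
places. Their images under $\pi$ are uniform and have an $\calS_{\Jc}$-invariant joint law. By Corollary~\ref{cor:near} and $\E|F-f|=O(\eps)$, we get $\E|G'(z)-G(z^*)|=O(\eps)$.

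\emph{Step 3: $G$ hardly depends on the variables outside $V$.}
By the first two steps, $G$ is on average $O(\eps)$-close to $[0,1]$-valued functions $h$ and $h'$ that are, respectively, nondecreasing and nonincreasing in the variables outside $V$. For fixed $z_V$, Harris's inequality shows that their covariance is at most $0$. Hence
\[
\E\Var[h\mid z_V]\le\E(h-h')^2=O(\eps).
\]
Let $\tilde z$ be $z$ resampled outside $V$. Then $\E(h(z)-h(\tilde z))^2=O(\eps)$. Since $\E(f(\pi x(z,w))-h(z))^2=O(\eps)$ as well,
\begin{equation}\label{eq:far}
\Pr\big[f(\pi x(z,w))\ne f(\pi x(\tilde z,w))\big]=O(\eps).
\end{equation}

\emph{Step 4: $f$ is close to $\Jc$-symmetric.}
The pair in~\eqref{eq:far} has an $\calS_{\Jc}$-invariant law, and its first point is uniform. With probability $1-O(\eps)$, both points lie in one $J$-layer $\lambda$ with $A,B\ge0.45n$, and their distance $2\ell'$ satisfies $0.2n\le\ell'\le0.27n$. Lemma~\ref{lem:triangle} therefore gives $\E_\lambda\max_{\ell\le0.27n}D_\lambda(\ell)=O(\eps)$. A uniform shuffle of $\Jc$ moves a uniform point by at most $0.54n$ with probability at least $1-\eps$. So $\SymInf_f(\Jc)=O(\eps)$, as required.
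\end{proof}

Two further lemmas complete the characterizations. Both are proved in Appendix~\ref{app:rest}.

\begin{lemma}\label{lem:pad}
A monotone function of at most $n/2$ of its $n$ variables is $O(1)$-gradual.
\end{lemma}

\begin{lemma}\label{lem:estimate}
Let $\calH$ be a nonempty set, closed under relabeling, of functions of the form $\mathbf 1[|x|\ge t(x_J)]$ with $|J|\le k$. The distance to $\calH$ can be estimated within $O(\eps)$, with probability at least $2/3$, using $O_{k,\eps}(1)$ queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Clearly (b) implies (a), and (a) implies testability. A function far from monotone is far from $\calP_n$. So Theorem~\ref{thm:main} shows that (a) implies (c), and that testability implies (c) for gradual classes.

Assume (c). A $\Jc$-symmetric function closest to $f$ is obtained by majority vote on each $J$-layer, with ties going to $1$. For monotone $f$ this function has the form $\mathbf 1[|x|\ge t(x_J)]$. Let $\calH$ contain all functions of this form, with $|J|\le k$, that are $\eps$-close to $\calP_n$. The distances to $\calH$ and to $\calP_n$ differ by at most $\eps$, so Lemma~\ref{lem:estimate} gives (b).
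\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concept}]
A $k$-junta is $(n-k)$-symmetric, so sufficiency follows from Theorem~\ref{thm:general}. Suppose $\calP$ is testable and $f\in\calP_m$. Add irrelevant variables to $f$ until it has $n\ge2m$ variables. By Lemma~\ref{lem:pad} and Theorem~\ref{thm:main}, $\SymInf_f(\Jc)\le2\eps$ for a set $J$ of size at most $k$, where $k$ does not depend on $f$ or $n$. Choose $n\ge k+2m^2$. With probability at least $\frac12$, a shuffle of $\Jc$ gives every relevant variable outside $J$ the value of an irrelevant one. So resampling the variables outside $J$ changes $f$ with probability at most $4\eps$. Some fixing of those variables therefore gives a $k$-junta that is $4\eps$-close to $f$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:concept} settles constant-query testability for monotone concept classes. Monotonicity cannot be weakened to unateness in it, because halfspaces are testable~\cite{MORS}.

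For monotone classes that are closed only under relabeling, one case remains open: non-tolerant testers and functions that are not gradual. A monotone function can take arbitrary values on a single layer, and a non-tolerant tester may rely on them. We do not know whether such a layer can help to certify the rest of the function.

It would also be good to know the right dependence of $k$ on $q$ in Theorem~\ref{thm:main}. Is $k$ at most exponential in a power of $q$, as it is in Theorem~\ref{thm:iso}?

\appendix

\section{Analysis of the compression map}\label{app:faithful}

\begin{proof}[Proof of Lemma~\ref{lem:faithful}]
Fix a nonempty $P\subseteq[q]$, keep only the rows in $P$, and call one of them $y^1$. Since $T$ commutes with complementation, we may complement rows so that each differs from $y^1$ in at most $n\cdot\diam(P)$ places. Call a column \emph{mixed} if its entries are not all equal, and let $t$ be the fraction of mixed columns. Then $\diam(P)\le t\le q\cdot\diam(P)$.

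Let $\mu,\nu$ be the column distributions before and after applying $T$, and put
\[
Z=\sum_{c\text{ mixed}}|\mu(c)-\nu(c)| .
\]
The weight of $y^1$ is preserved, so the changes in the masses of the two constant columns sum to at most $Z$ in absolute value. Hence $\dtv(\mu,\nu)\le Z$. We will show that
\begin{equation}\label{eq:goal}
\Pr[Z>\theta\cdot\diam(P)]=O\big(4^qL/(\theta K)\big).
\end{equation}
A union bound over $P$ then proves the lemma. If $t=0$ then $Z=0$, so assume $t>0$. By hypothesis there are two cases.

\paragraph{Small diameter: $\diam(P)\le1/(K^2r)$.}
Except with probability $tr\le q/K^2$, all rows have the same seed. Suppose they do. Then in every block the outputs lie on one chain. A block with $h$ mixed columns produces at most $h$ mixed columns. If $h=1$ and the mixed column is $c$, the weights of the rows in the block are $N+c_j$ for some $N$, so the one mixed output column is again $c$. Therefore $nZ$ is at most twice the number of mixed columns that share a block with another. That number has expectation at most $tn\cdot tr\le q^2n\cdot\diam(P)/K^2$. Markov's inequality gives~\eqref{eq:goal}.

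\paragraph{Large diameter: $\diam(P)\ge K^2/r$.}
Let $z^j=z(y^j)$ and $p_j=|y^j|/n$. For a block $B$, let $e_j=|y^j_B|-|z^j|$. Sampling without replacement has no larger variance than sampling with replacement, so
\[
\E e_j=bp_j,\qquad\Var e_j\le r,\qquad\E|e_j-e_1|\le bt+2\sqrt{tr}.
\]
We bound $\E Z$ by four contributions.
\begin{enumerate}
\item Suppose the first $s$ columns of each output block were exactly the columns of the seeds. A column $c$ occurs among the latter a number of times with mean $s\mu(c)$ and variance at most $r\mu(c)$. Summing over mixed $c$, the expected discrepancy between $\mu$ and the mass of these copies is at most $t(1/K+r/n)+\sqrt{2^qt/r}$.
\item In a given block, row $j$ departs from $z^j$ in as many places as the distance from $e_j$ to $[0,b]$. Since $bp_j\in[b/L,b-b/L]$, this is at most $(e_j-bp_j)^2L/b$, whose expectation is at most $LK$. These departures contribute at most $2qLK/r$.
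\item The first bits of the seeds disagree with probability $t$, and then we count all $b$ workspace columns of a block. If they agree, all rows fill the workspace in the same order, and it has at most $\sum_j|e_j-e_1|$ mixed columns. The workspaces contribute $O(q(t/K+\sqrt{t/r}))$.
\item The remainder $B_0$ contributes at most $tr/n$.
\end{enumerate}
Since $1/r\le t/K^2$ and $r/n\le1/K$, the total is $O(2^qLt/K)$. Markov's inequality again gives~\eqref{eq:goal}.
\end{proof}

\section{Proof of the reflection lemma}\label{app:reflect}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
In this proof implied constants may depend on $r,\rho,\eps$. The function $\Psi$ is continuous on $[0,1]^{\{0,1\}^s}$, so some polynomial $Q$ approximates it there within $\eps$. We complement the free blocks one at a time and show that each step changes $\E Q$ by $O(n^{-3/2}+\tau_0/n)$. There are at most $n$ steps, so this suffices.

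Fix a step. Nothing changes unless $w$ is central and the current block is free, so all expectations below are restricted to this event. Let $I$ be the image of the block under $\pi$. For each seed $z$, fix the bits outside $I$ of the current permuted point, and expand the resulting restriction of $F$ as $\sum_{S\subseteq I}c_S(z)\chi_S$.

We first bound these coefficients for a fixed $z$. Complementing other free blocks changes neither the bits on $J$ nor the weight outside $I$. So the joint law of $I$ and the bits outside $I$ is the same as for $\pi x(z,w)$. Relative to a uniform $r$-set and uniform bits, its density is at most $2^{-r}\binom nw/\binom{n-r}{w-r/2}=O(1)$. For a uniform $r$-set $I$ we have $\Pr[|U\cap I|=d]\le(r|U|/n)^d$. Parseval's identity and the decay of $\hat F$ give
\begin{equation}\label{eq:levels}
\E\sum_{|S|=d}c_S(z)^2=O\Big(\sum_U\hat F(U)^2(r|U|/n)^d\Big)=O(n^{-d})\qquad(1\le d\le r).
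\end{equation}
Up to sign, $c_{\{i\}}(z)$ is an average of $\partial_iF$. Since $I\cap J=\emptyset$, Jensen's inequality gives
\begin{equation}\label{eq:cubes}
\E\sum_{i\in I}|c_{\{i\}}(z)|^3=O\Big(\frac1n\sum_{i\notin J}\E|\partial_iF|^3\Big)=O(\tau_0/n).
\end{equation}

Now evaluate the expansions at the current bits on $I$, and group the terms into four bounded vectors indexed by $z$. Let $v_0$ contain the terms of degree $0$, $v_1$ those of degree $1$, $v_2$ those of even degree at least $2$, and $v_3$ those of odd degree at least $3$. Complementing the block negates $v=v_1+v_3$ and fixes $v_0+v_2$. By Taylor's theorem,
\[
Q(v_0+v_2+v)-Q(v_0+v_2-v)=2\nabla Q(v_0)\cdot v_1+O\big(\|v_3\|+\|v_1\|\|v_2\|+\|v_1\|^3\big).
\]
Condition on $w$ and on the values of $\pi$ outside the block. This fixes all coefficients $c_S(z)$, while the bijection from the block to $I$ remains uniform. The block is balanced for every $z$, so $v_1$ has conditional mean zero, and the first term has expectation zero. By~\eqref{eq:levels}, \eqref{eq:cubes}, and the Cauchy--Schwarz inequality, the error term has expectation $O(n^{-3/2}+\tau_0/n)$.
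\end{proof}

\section{Irrelevant variables and distance estimation}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Let $f$ have $m$ relevant variables, where $1\le m\le n/2$, and let $a'_j$ be its layer densities as a function of those variables. Add a random one to a random point of weight $w$. The new coordinate is relevant with probability $m/n$. Given this, the number $H$ of relevant ones already present is hypergeometric, with $w$ draws from $n-1$ items of which $m-1$ are marked. Thus
\[
a_{w+1}-a_w=\frac mn\sum_j\Pr[H=j](a'_{j+1}-a'_j)\le\frac mn\max_j\Pr[H=j].
\]
The law of $H$ is log-concave, so the maximum is $O((1+\Var H)^{-1/2})$. Put $u=\min(w+1,n-w)$. Since $m\le n/2$, we have $\Var H=\Omega((m-1)(u-1)/n)$, and hence $1+\Var H=\Omega(mu/n)$. This gives $a_{w+1}-a_w=O(1/\sqrt u)$.
\end{proof}

The estimator hashes Fourier coefficients into buckets, as in~\cite{GOSSW}.

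\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
If $n=O_{k,\eps}(1)$, read the whole input $g$. Otherwise split the layers into $m=O(2^k/\eps)$ intervals, each of measure at most $\eps2^{-k}$. Moving each threshold $t(x_J)$ to an endpoint of its interval changes a member of $\calH$ by at most $\eps$. After this rounding, its $\pm1$-valued version agrees on the $j$th interval with a function $H_j$ of $k$ variables. Let $g_j$ equal $(-1)^g$ on that interval and $0$ elsewhere. The largest correlation of $(-1)^g$ with a relabeling of the rounded function is
\begin{equation}\label{eq:max}
\max_\psi\sum_{j\le m}\sum_{S\subseteq[k]}\hat H_j(S)\,\hat g_j(\psi(S)),
\end{equation}
where $\psi$ ranges over the injections of $[k]$ into $[n]$. It suffices to estimate~\eqref{eq:max} for all $(H_j)$ at once.

Fix a small $\xi>0$ and a large integer $N$, and choose $\phi:[n]\to[N]$ uniformly. The \emph{bucket} of $S\subseteq[n]$ is the set of values that $\phi$ takes an odd number of times on $S$. If $|S|\ge\ell$, its bucket has size at least $\ell$ except with probability $O(\ell^2/N)$. To see this, expose $\phi$ on all but $\ell$ elements of $S$. Either the bucket so far has size at least $2\ell$, or the last $\ell$ values are likely to be distinct and outside it.

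Call $S$ \emph{heavy} if $|\hat g_j(S)|\ge\xi$ for some $j$. There are at most $\xi^{-2}$ heavy sets. Let $W$ be the union of those of size at most $k$. For $N$ large in terms of $k$ and $\xi$, with probability at least $9/10$ the heavy sets have distinct buckets, $\phi$ is injective on $W$, and every heavy set of size more than $k$ has a bucket of size more than $k$.

For $U\subseteq[N]$, the function
\[
g_{j,U}(x)=\E_{u\in\{0,1\}^N}\big[g_j(x\oplus(u\circ\phi))\,\chi_U(u)\big]
\]
is the part of the Fourier expansion of $g_j$ with bucket $U$. It is bounded by $1$ and can be evaluated with $2^N$ queries. By sampling, with probability at least $9/10$ we estimate all the numbers
\[
\E_{x,y}\big[g_{j,U}(x)g_{j,U}(y)g_{j,U}(x\oplus y)\big]=\sum_{S\text{ with bucket }U}\hat g_j(S)^3
\]
within $\xi$. Let $c_j(U)$ be the cube root of the estimate. The sets that are not heavy contribute at most $\xi$ to each sum. So for $|U|\le k$ we have $c_j(U)=\hat g_j(S)\pm O(\xi^{1/3})$ if $U=\phi(S)$ for a heavy $S$ of size at most $k$, and $c_j(U)=O(\xi^{1/3})$ otherwise.

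Up to errors $O(\xi^{1/3})$, the arrays $(\hat g_j(S))_{|S|\le k}$ and $(c_j(U))_{|U|\le k}$ are therefore copies of one array on $W$, padded with zeros. We may assume $n,N\ge|W|+k$. Replacing $\hat g_j$ by $c_j$ and $[n]$ by $[N]$ then changes~\eqref{eq:max} by $O(m2^k\xi^{1/3})$. This is at most $\eps$ for small enough $\xi$.
\end{proof}

\end{document}
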